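# The Price of Forgetting: Small Capacity Does Not Imply a Small Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budget algorithm is an online classifier that keeps at most $B$ of the examples it has seen. Kernel algorithms compete with a ball of radius $U$ on a budget of $O(U^2)$, and this is necessary because the ball can shatter about $U^2$ points. We show that statistical capacity is not the only reason to store examples. Consider classes of kernel hypotheses with norm at most $U$ and Rademacher complexity at most $\sqrt{d/n}$ on every $n$ instances. Let $d\ge 64$, $U^2\ge16d$ and $\lambda=\ln(U^2/d)$. We construct such a class on which every deterministic algorithm, with any finite amount of side information, needs $\Omega(d\lambda/\log\lambda)$ stored examples. With fewer, it errs on every round of an arbitrarily long separable sequence. Yet in the batch setting every separable sample of this class compresses to $O(d)$ examples. Conversely, for every such class, a budget of $O(d\lambda^2)$ suffices on separable sequences, and a budget of $O(d\lambda^3)$ yields the Forgetron's mistake bound on all sequences. These upper bounds do not address running time.

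## 1 Introduction

A kernel-based online classifier represents its hypothesis by a set of stored examples, which can grow without limit. Crammer, Kandola and Singer [5] proposed capping this set at a fixed budget $B$. Dekel, Shalev-Shwartz and Singer [6] introduced the Forgetron, the first such algorithm with a relative mistake bound. They observed that $B+1$ orthogonal instances defeat every kernel expansion over $B$ stored examples, so the class of competitors has to be restricted. They chose a ball of radius $U$ of order $\sqrt{B/\log B}$. The logarithm was later removed, in expectation by Cavallanti, Cesa-Bianchi and Gentile [3] and deterministically by Liao et al. [10].

A ball is only one way to restrict the competitors, and we ask what determines the budget for a general class. The counterexample of [6] suggests that the answer is statistical capacity. Batch learning points the same way. Every class of finite VC dimension has a sample compression scheme whose size depends only on that dimension [11], and the dependence is polynomial [2]. A bounded-size scheme also exists for real-valued classes [8]. Floyd and Warmuth [7] studied compression schemes that process one example at a time. One might hope that a few well-chosen examples can always be found in this way.

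Our main result refutes this hope for deterministic margin-based learning. For every $B$ we construct a class with the following three properties.

- Its Rademacher complexity is at most $8/\sqrt n$.
- Each of its separable samples compresses to a universal constant number of examples.
- The Perceptron learns it, but every deterministic algorithm with budget $B$ and finite side information can be forced to err on every round.

The algorithm may predict with any function of its memory, not only a kernel expansion. We know of no earlier separation of this kind. The partial concept classes of Alon et al. [1] also need many examples despite a small VC dimension, but they are already hard to compress in the batch setting.

The required budget grows almost logarithmically with the norm. We also show that polylogarithmic growth is the worst possible: any class can be learned on a budget equal to its capacity times a polylogarithmic factor. This can be exponentially smaller than the $O(U^2)$ of [3, 10]. The upper bounds adapt techniques from coresets and batch compression [4, 9, 14], and the lower bound is the main contribution.

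Sec. 2 defines the model. Sec. 3 proves the lower bound, Sec. 4 gives the algorithms, and Sec. 5 discusses what remains open.

## 2 Problem Setting

On round $t$ the algorithm receives $x_t\in\mathcal X$, predicts a label in $\{-1,+1\}$, and is shown the label $y_t$. Let $M$ be its number of mistakes in $T$ rounds. Let $K$ be a Mercer kernel with $K(x,x)\le1$ and Hilbert space $\mathcal H_K$. The hinge loss is $\ell(f;(x,y))=\max\{0,1-yf(x)\}$, and $\ell_i(f)$ denotes the loss on example $i$.

The competitors form a nonempty class $\mathcal F\subseteq\mathcal H_K$, known to the algorithm, with $\|g\|\le U$ for all $g\in\mathcal F$. A sequence is *separable* if some $g\in\mathcal F$ has zero hinge loss on it. With unlimited memory the Perceptron guarantees $M\le\|g\|^2+2\sum_t\ell_t(g)$ [6, Thm. 1].

**Budget algorithms.** A *budget-$B$ algorithm* is deterministic. At the start of round $t$ its memory consists of:

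- an *active set*, which is a list of at most $B$ previously received examples;
- a state from a finite set $Q_t$.

The prediction is an arbitrary function of $t$, the memory and $x_t$. After seeing $y_t$, the algorithm chooses a new state, and selects a new active set from the old one and the current example. The rules and the sets $Q_t$ are fixed before the sequence is chosen, and the sets may be arbitrarily large.

Some restriction on the state is necessary, since otherwise it could encode the discarded examples. The kernel of Sec. 3 takes finitely many values. A deterministic algorithm that sees instances only through this kernel has finitely many possible histories by round $t$. The lower bound therefore covers such algorithms even when they keep exact real weights.

**Capacity.** Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs. We say that $\mathcal F$ has *capacity at most $d$* if, for all $n$ and all $x_1,\dots,x_n$,
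$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_if(x_i)\le\sqrt{dn}.$$
The contraction lemma [12, Lemma 26.9] states that applying a 1-Lipschitz function to each coordinate cannot increase this expectation. Hence, for any $n$ examples,
$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_i\ell_i(f)\le\sqrt{dn}.\tag{1}$$
We also use symmetrization [12, Lemma 26.2]. It bounds the expected supremum of the gap between a mean and its average over $n$ independent draws by $2/n$ times the expected supremum of the corresponding signed sum.

The capacity is always at most $U^2$, and we assume $1\le d\le U^2$. It can be far smaller. On $\{\pm N^{-1/2}\}^N$ with the linear kernel, the class $\{\pm\sqrt N e_j\}$ has $U^2=N$ and capacity $O(\log N)$.

If $\mathcal F$ fits every labeling of $n$ points with zero loss, then $d\ge n$. So a class of capacity much smaller than $B$ contains no shattered set large enough to exhaust the budget.

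## 3 A Class of "Cyclic" Votes

Suppose that examples reveal longer and longer prefixes of a hidden string. Memory is then no problem, because the longest positive example contains all the shorter ones. Our class takes a vote among several hidden strings. Voting does not increase capacity. However, as in Condorcet's paradox, a vote among linear orders can have cycles, and an adversary can lead a forgetful algorithm around them indefinitely.

Fix integers $m,h\ge1$, and put $p=2h$ and $L=p^h$. An instance is a tuple $x=(b;(u_\theta)_{\theta\in\mathbb Z_p})$. Here $b\in\{1,\dots,m\}$ is its *block*, and each *attribute* $u_\theta$ is a possibly empty string of at most $L$ symbols from $\mathbb N$. The kernel is
$$K(x,x')=\mathbf 1[b=b']\left(\frac12+\frac{|\{\theta:u_\theta=u'_\theta\}|}{2p}\right).$$
The class $\mathcal F_{m,h}$ has one hypothesis for each choice of strings $c_{b,\theta}\in\mathbb N^L$:
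$$g_c(x)=\frac4p\,\bigl|\{\theta: u_\theta\text{ is a nonempty prefix of }c_{b,\theta}\}\bigr|-1 .$$

**Lemma 1.** *Every $g\in\mathcal F_{m,h}$ satisfies $\|g\|^2\le33mL$, and the class has capacity at most $64m$. On a single block it has capacity at most $64$. Moreover, for any $g_1,\dots,g_n\in\mathcal F_{m,h}$, with $x$ ranging over a single block,*
$$\mathbb E\sup_{x}\Bigl|\sum_i\sigma_ig_i(x)\Bigr|\le9\sqrt n.\tag{2}$$

*Proof.* With orthonormal vectors $e_b$ and $e_{b,\theta,u}$, the kernel has the feature map
$$\psi(x)=2^{-1/2}e_b+(2p)^{-1/2}\sum_\theta e_{b,\theta,u_\theta}.$$
We have $g_c=\langle w,\psi\rangle$, where $w$ has coefficient $-\sqrt2$ on each $e_b$ and coefficient $4\sqrt{2/p}$ on each $e_{b,\theta,u}$ with $u$ a nonempty prefix of $c_{b,\theta}$. Thus $\|g_c\|^2\le m(2+32L)\le33mL$.

For partial sums $S_j=\sigma_1+\dots+\sigma_j$, the reflection principle gives
$$\mathbb E\max_{0\le j\le n}S_j\le\mathbb E|S_n|\le\sqrt n.$$
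Order strings lexicographically, with a prefix preceding its extensions. Let $u\infty$ be $u$ followed by a symbol larger than all others. For $c\in\mathbb N^L$,
$$\mathbf 1[u\text{ is a prefix of }c]=\mathbf 1[u\le c]-\mathbf 1[u\infty\le c].$$
Given $u_1,\dots,u_n$, the sum $\sum_i\sigma_i\mathbf 1[u_i\text{ is a prefix of }c]$ is therefore a difference of two partial sums, taken in two orders that do not depend on $c$. Its expected supremum over $c$ is at most $2\sqrt n$.

The constant term of $g_c$ contributes zero in expectation. Summing over attributes, a block containing $n_b$ of the instances contributes at most $8\sqrt{n_b}$. Finally, $\sum_b8\sqrt{n_b}\le\sqrt{64mn}$.

For (2), fix $\theta$ and sort the $n$ hidden strings. Those with a given prefix form an interval. The largest absolute signed sum over an interval is $\max_jS_j-\min_jS_j$, which has expectation at most $2\sqrt n$. The attributes thus contribute at most $8\sqrt n$, and the constant term at most $\sqrt n$. ∎

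The next lemma shows that few examples suffice when the whole sample is available. Its proof is the minimax argument of Moran and Yehudayoff [11].

**Lemma 2.** *There is a reconstruction map with the following property. Every finite sample separable by $\mathcal F_{m,h}$ has a list of at most $2^{24}m$ of its examples, with repetitions allowed, from which the map produces a classifier that is correct on the whole sample.*

*Proof.* We treat each block separately. Let $Z\neq\emptyset$ be the part of the sample in one block, and let $k=4096$. For every separable list $J$ of $k$ examples, fix in advance a hypothesis $g_J$ with zero loss on $J$.

For any distribution $\mu$ on $Z$, symmetrization and (1) give
$$\mathbb E_{J\sim\mu^k}\,\mathbb E_{z\sim\mu}\,\ell(g_J;z)\le16/\sqrt k=1/4.$$
By the minimax theorem, some distribution $\nu$ on $Z^k$ satisfies $\mathbb E_{J\sim\nu}\ell(g_J;z)\le1/4$ for every $z\in Z$. Hence $y\,\mathbb E_{J\sim\nu}g_J(x)\ge3/4$ for every $(x,y)\in Z$.

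Draw $J_1,\dots,J_k$ independently from $\nu$. By symmetrization and (2), the expected uniform distance on this block between $\frac1k\sum_ig_{J_i}$ and $\mathbb E_\nu g_J$ is at most $18/\sqrt k<3/4$. For some draw, the sign of this average is therefore correct on $Z$. Store these $k^2=2^{24}$ examples in order. ∎

We now turn to the adversary. Call the $L$ elements of $\mathbb Z_p^h$ *sites*. Write $s\to r$ if $s\ne r$ and $r_j=s_j+1\pmod p$ at the first coordinate $j$ where they differ. A *chain* is a list of sites in which $s\to r$ whenever $s$ precedes $r$. Every sublist of a chain is a chain.

**Lemma 3.** *Let $p\ge2$ and $h\ge1$. For every chain of at most $h$ sites in $\mathbb Z_p^h$, there is a site $r$ such that $s\to r$ for all $s$ in the chain.*

*Proof.* Fix $p$ and use induction on $h$. The empty chain is trivial. Otherwise let $i$ be the first coordinate of the first site. Every site of the chain starts with $i$ or $i+1$. If all start with $i$, take $r=(i+1,0,\dots,0)$. This case includes $h=1$.

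Otherwise, between $1$ and $h-1$ sites start with $i+1$. Deleting their first coordinate gives a chain in $\mathbb Z_p^{h-1}$, which by induction is extended by some $r'$. Take $r=(i+1,r')$. ∎

The last lemma makes the side information useless. This use of Ramsey's theorem goes back to Yao [13]. A *view* is an active set together with a current instance. Two views are *similar* if an order-preserving renaming of the symbols turns one into the other.

**Lemma 4.** *For every budget-$B$ algorithm and every $T$, there is an infinite set $\Sigma\subseteq\mathbb N$ with the following property. For each $t\le T$ and each state in $Q_t$, the algorithm makes the same prediction on any two similar views whose symbols lie in $\Sigma$.*

*Proof.* A view contains at most $\rho=(B+1)pL$ distinct symbols, and there are finitely many similarity classes. Given a $\rho$-element set $A\subset\mathbb N$, represent each class by the view that uses the smallest elements of $A$. Color $A$ by the table of predictions on these representatives, over all $t\le T$ and all states in $Q_t$.

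There are finitely many colors. By Ramsey's theorem, some infinite $\Sigma$ has all its $\rho$-element subsets of the same color. Any set of at most $\rho$ elements of $\Sigma$ is an initial segment of such a subset, which proves the claim. ∎

**Theorem 1.** *Let $m,h\ge1$. The class $\mathcal F_{m,h}$ has capacity at most $64m$ and squared norms at most $33m(2h)^h$. For every $B<m(h+1)$, every budget-$B$ algorithm and every $T$, there is a separable sequence of $T$ examples on which the algorithm errs on every round.*

*Proof.* The first claim is Lemma 1. Take $\Sigma$ from Lemma 4. To each block $b$ and site $s$, assign two consecutive elements $\alpha(b,s)<\beta(b,s)$ of $\Sigma$, using disjoint pairs.

*The competitor.* For $\theta\in\mathbb Z_p$, order $\mathbb Z_p$ by
$$\theta+1<_\theta\theta+2<_\theta\dots<_\theta\theta,$$
and extend this order lexicographically to sites. Let $c_{b,\theta}$ list the symbols $\alpha(b,s)$ of all sites in the order $<_\theta$. Set $g=g_c$.

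*The examples.* Call $\theta$ *live* for $s$ if $\theta\notin\{s_1,\dots,s_h\}$. At least $p/2$ attributes are live. Define the instance $x^+(b,s)$ in block $b$ as follows. A live attribute $\theta$ holds the prefix of $c_{b,\theta}$ that ends with $\alpha(b,s)$. The other attributes are empty. Obtain $x^-(b,s)$ by replacing $\alpha(b,s)$ with $\beta(b,s)$ throughout. Then
$$g(x^+(b,s))\ge1,\qquad g(x^-(b,s))=-1.$$
We label these instances $+1$ and $-1$ respectively, so $g$ has zero loss on all of them.

*What an example omits.* We claim that
$$s\to r\quad\Longrightarrow\quad\text{neither }\alpha(b,r)\text{ nor }\beta(b,r)\text{ occurs in }x^\pm(b,s).\tag{3}$$
For $\beta(b,r)$ this follows from $r\ne s$. For $\alpha(b,r)$, let $j$ be the first coordinate where the sites differ, and let $\theta$ be live for $s$. Since $s_j\ne\theta$, we have $s_j<_\theta s_j+1=r_j$. So $\alpha(b,r)$ comes after $\alpha(b,s)$ in $c_{b,\theta}$, which proves (3).

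*The sequence.* We maintain the invariant that in each block the sites of the active examples, in order of arrival, form a chain. This holds initially.

On round $t$, some block $b$ has at most $h$ active examples, because $B<m(h+1)$. Lemma 3 gives a site $r$ that extends their chain. By (3), and because different blocks use different symbols, the active set contains neither $\alpha(b,r)$ nor $\beta(b,r)$. No element of $\Sigma$ lies between these two symbols. The views with current instances $x^+(b,r)$ and $x^-(b,r)$ are therefore similar, and the algorithm predicts the same label for both.

Present the instance whose label is the opposite one. The algorithm errs, and the invariant holds whichever examples it keeps. ∎

With $m=1$, the capacity and the batch compression size are universal constants, while the required budget exceeds $h$.

The proof also applies to randomized algorithms if the adversary can see their memory. In Lemma 4, record the probability of predicting $+1$ rounded down to a multiple of $\delta$. Each round is then a mistake with probability at least $(1-\delta)/2$.

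## 4 Budget Algorithms for Every Class

Replace $\mathcal F$ by its closed convex hull, which changes neither $U$ nor the capacity. For weights $\omega_i\ge0$ on the active examples, define
$$G(\omega)=\min_{f\in\mathcal F}\Bigl\{\tfrac12\|f\|^2+\sum_i\omega_i\ell_i(f)\Bigr\},$$
and let $f_\omega$ be the unique minimizer. It is determined by the weighted active set, although it need not be a kernel expansion over that set.

**Lemma 5.** *Raising $\omega_i$ by $\tau\ge0$ increases $G$ by at least $\tau\ell_i(f_\omega)-\tau^2/2$ and by at most $\tau\ell_i(f_\omega)$.*

*Proof.* The upper bound follows by substituting $f_\omega$. For the lower bound, take $f\in\mathcal F$ and put $r=\|f-f_\omega\|$. By strong convexity, the old objective at $f$ is at least $G(\omega)+r^2/2$. Also $\ell_i(f)\ge\ell_i(f_\omega)-r$. Finally, $r^2/2-\tau r\ge-\tau^2/2$. ∎

In particular, inserting a misclassified example with weight $1$ increases $G$ by at least $1/2$. The next lemma lets us make room without losing much of this gain.

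**Lemma 6.** *For any $n$ examples there are signs $\epsilon_i$, at most $n/2$ of them positive, such that*
$$\sum_i\epsilon_i\bigl(\ell_i(f)-\ell_i(g)\bigr)\ge-2\sqrt{dn}\qquad\text{for all }f,g\in\mathcal F.$$

*Proof.* By (1), the difference between the supremum and the infimum of $\sum_i\sigma_i\ell_i(f)$ over $\mathcal F$ has expectation at most $2\sqrt{dn}$. Choose signs for which it is at most this value. Negating all the signs leaves the difference unchanged, so we may assume that at most half are positive. ∎

The algorithm in Fig. 1 applies this step on the merge-and-reduce schedule of Chazelle and Matoušek [4]. Karnin and Liberty [9] use that schedule for coresets. Zhou, Rong and Lin [14] apply it to adaptively chosen examples in order to compress Boolean classes.

```
Parameters: k = ⌈log₂(2U²/d)⌉,  n = ⌈256 d k²⌉,  R = ⌈4U²⌉
Start with an empty active set.
For t = 1, 2, ...
    predict sign(f_ω(x_t))
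    If the prediction is wrong:
        (1) insert (x_t, y_t) with weight 1
        (2) while some n active examples have the same weight:
                give them signs as in Lemma 6
                double the weights of those with sign +1
                remove those with sign −1
        (3) if R mistakes were made since the last restart,
            restart with an empty active set
```
*Figure 1: Learning on a budget by repeated halving.*

**Theorem 2.** *Let $\mathcal F$ have norms at most $U$ and capacity at most $d$, with $1\le d\le U^2$. The algorithm of Fig. 1 has budget $(k+1)n=O(d\log^3(2U^2/d))$. On every sequence and for every $g\in\mathcal F$,*
$$M\le2\|g\|^2+4\sum_{t=1}^T\ell_t(g).$$

*Proof.* Consider a period between restarts, with $M'\le R$ mistakes. A halving step promotes at most half of the examples it handles. So at most $M'/2^j$ examples ever reach weight $2^j$, and at most $M'/(2^jn)$ halving steps occur at that weight.

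Since $R/n<2^k$, halving occurs only for $j<k$. After each round, fewer than $n$ examples have each of the weights $1,2,\dots,2^k$. This proves the budget bound. The weights and the mistake counter form a finite state.

Now consider
$$\Psi=G(\omega)-\sum_i\omega_i\ell_i(g).$$
It is nonnegative at the start of the period and never exceeds $\|g\|^2/2$. By Lemma 5, an insertion on round $t$ increases $\Psi$ by at least $1/2-\ell_t(g)$. By Lemma 6, a halving step at weight $2^j$ decreases it by at most $2^{j+1}\sqrt{dn}$. The total decrease from halving is at most $2kM'\sqrt{d/n}\le M'/8$. Writing $\Lambda$ for the loss of $g$ in the period, we obtain
$$\tfrac38M'\le\tfrac12\|g\|^2+\Lambda.$$
In a complete period $M'=R\ge4\|g\|^2$, so $M'\le4\Lambda$. In the last period $M'\le\frac43\|g\|^2+\frac83\Lambda$. Summing over the periods proves the theorem. ∎

On separable sequences one logarithm can be saved. We use the random half-sample and concave charge of Huang and Lu, as presented for batch compression in [14, Sec. 5], with $G$ as the potential.

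**Theorem 3.** *Under the assumptions of Theorem 2, there is an algorithm with budget at most $d+256\,d\ln^2(8U^2/d)$ that makes at most $4U^2$ mistakes on every separable sequence.*

*Proof.* Put $W=8U^2/d$. Define a charge by $\chi(0)=0$ and
$$\chi(w)=\frac w8\Bigl(1-\frac{\ln w}{2\ln W}\Bigr)\qquad(1\le w\le W).$$
Let $\xi_i\in\{0,1\}$ be independent fair bits, and let $\xi\omega$ be the coordinatewise product. For weights in $\{0\}\cup[1,W]$, define
$$\Phi(\omega)=\mathbb E\,G(\xi\omega)-\sum_i\chi(\omega_i).$$

The algorithm takes a fixed maximizer $\omega$ of $\Phi$ for its active set and predicts the sign of $\mathbb Ef_{\xi\omega}(x_t)$. After a mistake it inserts the example, maximizes again, and removes all examples of weight zero. This removal preserves the maximum of $\Phi$. If the budget is ever exceeded, the algorithm empties its active set. We show below that this never happens on a separable sequence.

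On such a sequence $0\le G\le U^2/2$, so the maximum of $\Phi$ lies in $[0,U^2/2]$. On a mistake, $\mathbb E\ell_t(f_{\xi\omega})\ge1$. By Lemma 5, giving the new example weight $1$ increases $\Phi$ by at least $\frac12\cdot\frac12-\chi(1)=\frac18$. Hence $M\le4U^2$.

It remains to bound the support of a maximizer. The charges sum to at most $U^2/2$, and $\chi(W)=U^2/(2d)$. So at most $d$ weights equal $W$. Let $A=\{i:1\le\omega_i<W\}$. For $i\in A$, neither a small increase of $\omega_i$ nor setting it to zero can increase $\Phi$. The two bounds of Lemma 5 give, respectively,
$$\mathbb E[\xi_i\,\ell_i(f_{\xi\omega})]\le\chi'(\omega_i),\qquad \mathbb E[(1-\xi_i)\,\ell_i(f_{\xi\omega})]\ge\frac{\chi(\omega_i)}{\omega_i}.$$
Subtract the first inequality from the second, and use $\chi(w)/w-\chi'(w)=1/(16\ln W)$. The variables $1-2\xi_i$ are independent uniform signs, so summing over $A$ and applying (1) gives
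$$\frac{|A|}{16\ln W}\le\mathbb E\sum_{i\in A}(1-2\xi_i)\,\ell_i(f_{\xi\omega})\le\sqrt{d|A|}.$$
Thus $|A|\le256\,d\ln^2W$. ∎

Let $B^*(d,U)$ be the least $B$ with the following property. For every kernel, every class with norms at most $U$ and capacity at most $d$ has a budget-$B$ algorithm with a finite mistake bound on separable sequences.

**Corollary 1.** *If $d\ge64$, $U^2\ge16d$ and $\lambda=\ln(U^2/d)$, then*
$$\frac{d\,\lambda}{128\ln(2\lambda+2)}\;\le\;B^*(d,U)\;\le\;d+256\,d\,(\lambda+\ln8)^2.$$

*Proof.* The upper bound is Theorem 3. For the lower bound, let $m=\lfloor d/64\rfloor\ge d/128$, and let $h$ be the largest integer with $(2h)^h\le U^2/d$. Then $2\le h\le\lambda$ and $(h+1)\ln(2h+2)>\lambda$. The class $\mathcal F_{m,h}$ meets both constraints, and Theorem 1 gives $B^*\ge m(h+1)$. ∎

## 5 Discussion

The worst-case budget of a deterministic algorithm is the capacity of the class times a polylogarithmic function of $U^2/d$, and this factor cannot be removed. In our construction the difficulty comes entirely from having to choose examples online. A small set of examples determines a correct classifier for the whole sequence, but the adversary prevents the algorithm from ever holding such a set.

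Several questions remain open.

- **The exponent.** We place the exponent of the logarithm between one and two for separable sequences, and between one and three for relative mistake bounds.
- **Stronger algorithms.** The lower bound counts received examples rather than bits. It does not cover algorithms that store synthetic instances, or randomized algorithms whose memory is hidden from the adversary.
- **Boolean classes.** Our hypotheses are real-valued, and averaging is essential to the construction. We do not know whether $\{-1,+1\}$-valued classes of constant VC dimension and finite mistake bound can require an unbounded budget.
- **Running time.** The algorithms of Sec. 4 optimize over $\mathcal F$, and we make no claim about their efficiency.
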